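\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\alg}{\textsc{SubGen}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\def\a{{\bm a}}
\def\e{{\bm e}}
\def\k{{\bm k}}
\def\p{{\bm p}}
\def\q{{\bm q}}
\def\v{{\bm v}}
\def\x{{\bm x}}
\def\y{{\bm y}}
\def\z{{\bm z}}
\def\V{{\bm V}}
\def\Ccal{\mathcal{C}}
\def\Dcal{\mathcal{D}}
\def\Mcal{\mathcal{M}}
\def\Scal{\mathcal{S}}

\title{SubGen from One Variance Bound:\\ A Short Proof for Sublinear Token Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

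\begin{document}
\maketitle

\begin{abstract}
The key-value (KV) cache of a language model grows linearly with the context. The \alg{} algorithm of Zandieh, Han, Mirrokni and Karbasi replaces it with a random summary that approximates attention within a spectral error bound, in sublinear time and memory when the keys form few clusters. We give a short, self-contained proof of their main theorem. A single variance bound for reservoir sampling handles both the numerator and the denominator of attention, and Chebyshev's inequality finishes the argument. The proof needs no Chernoff bound, no union bound over clusters and no external theorem on matrix products. It also removes a factor of $\log n$ from the number of samples per cluster, without changing the algorithm.
\end{abstract}

\section{Introduction}

A large language model generates each token by attending to all earlier ones. Exact decoding therefore caches every key and value, and the cost of a step is linear in the context length. Zandieh, Han, Mirrokni and Karbasi~\cite{subgen} showed that this cost can be made sublinear when the keys are clusterable. Their algorithm, \alg{}, estimates the numerator of attention by sampling tokens according to the squared norms of their values. It estimates the denominator by clustering the keys online and sampling uniformly in each cluster.

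Their analysis treats the two estimates separately, with an inductive lemma and a different probabilistic tool for each. It also proves that every cluster is estimated accurately, although the algorithm uses only the sum over clusters. This suggests a question:
\begin{center}
\emph{Does one elementary calculation account for both halves of \alg{}?}
\end{center}

\subsection{Related Work}

The only earlier proof of the theorem that we know is the original one~\cite{subgen}. Haris and Onak~\cite{haris} use the theorem as a black box in their study of the space complexity of decoding. Kochetkova et al.~\cite{balancekv}, Liberty et al.~\cite{liberty} and Chen et al.~\cite{tight} obtain space bounds for other algorithms, assuming bounded key norms in place of clusterability.

Closest in technique is the work of Chen et al.~\cite{bounded}, who analyze uniform sampling of tokens with the inequalities of Chebyshev and Markov. They observe that when all scores lie in a short interval, no token receives much more than its share of the attention. Inequality~\eqref{eq:flat} below is this observation applied within a cluster. Their sample size is also free of $\log n$. Their estimator differs from \alg{}, and its guarantee is an additive error for values of norm at most one.

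The ingredients of our proof are classical. Lemma~\ref{lem:reservoir} combines reservoir sampling~\cite{chao,vitter} with the estimator of Hansen and Hurwitz~\cite{hh}. Its application to the numerator is the variance calculation behind sampled matrix multiplication~\cite{dk}. Adding variances over clusters is the standard analysis of stratified sampling~\cite{neyman}. The final division and the count of clusters are as in~\cite{subgen}, whose clustering rule draws on~\cite{charikar}. We cite these works for credit only and assume none of their results.

\subsection{Streaming Attention Problem}

Fix a stream of queries, keys and values $(\q_i,\k_i,\v_i)$, each a vector in $\RR^d$. Let $\V_n\in\RR^{n\times d}$ have rows $\v_1^\top,\dots,\v_n^\top$. At step $n$, the partition function $Z$, the softmax vector $\p\in\RR^n$ and the attention output $\a\in\RR^d$ are
\[
Z=\sum_{i\in[n]}e^{\langle\q_n,\k_i\rangle},\qquad
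p_i=\frac{e^{\langle\q_n,\k_i\rangle}}{Z},\qquad
\a=\sum_{i\in[n]}p_i\v_i=\V_n^\top\p .
\]
The task is to return, from a small summary of the stream, a vector $\z_n$ with
\begin{equation}\label{eq:goal}
\norm{\z_n-\a}_2\le\varepsilon B,\qquad\text{where } B:=\norm{\p}_2\norm{\V_n}_{op}.
\end{equation}
Note that $\norm{\a}_2\le B$. Logarithms are natural. Storing a real number, an arithmetic operation, an exponential and a biased coin flip each have unit cost.

\subsection{Overview of Contributions}

\alg{} keeps $s$ key-value samples, and $t$ key samples in each cluster of radius $\delta$. Theorem~1 of~\cite{subgen} asserts that if $\norm{\q_n}_2\le r$ and, for a large enough constant $C$,
\begin{equation}\label{eq:original}
t\ge C\varepsilon^{-2}e^{2\delta r}\log n,\qquad s\ge C\varepsilon^{-2}d,
\end{equation}
then \eqref{eq:goal} holds with probability at least $0.99$.\footnote{The statement in~\cite{subgen} refers to the equation defining exact attention. The intended conclusion, as its proof shows, is \eqref{eq:goal}.} It also bounds the memory and the time per step by $O(d(mt+s))$ for $(m,\delta)$-clusterable keys. Two observations shorten the proof.
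\begin{itemize}
\item \emph{The two data structures are instances of one weighted reservoir.} Its distribution is a telescoping product, and its variance takes one more line. This replaces both inductive lemmas of~\cite{subgen} and the appeal to approximate matrix multiplication.
\item \emph{Individual clusters need not be accurate.} After normalization, the variance of a cluster's estimate is at most $e^{2\delta r}/t$ times its softmax mass, and these masses sum to one. This replaces the Chernoff bound and the union bound over clusters, which was the source of the $\log n$.
\end{itemize}

The result is Theorem~\ref{thm:main}, which applies to every $\varepsilon>0$. For $\varepsilon\le1$ it is the original theorem with $\log n$ deleted. More generally, it implies the original theorem for all $\varepsilon=O(\sqrt{\log n})$ (Corollary~\ref{cor:original}). The original statement puts no upper limit on $\varepsilon$, but with a fixed $C$ it is false on any larger range. Section~\ref{sec:range}, which the proof does not use, gives a counterexample.

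\section{Analysis of the Sublinear Time and Memory Algorithm}

We recall the algorithm, prove one lemma about reservoirs, and deduce the theorem.

\subsection{Streaming Attention Data Structure}

\begin{definition}[Clusterability~\cite{subgen}]\label{def:cluster}
A collection of points in $\RR^d$ is \emph{$(m,\delta)$-clusterable} if it can be split into $m$ parts, each of Euclidean diameter at most $\delta$.
\end{definition}

Algorithm~\ref{alg:subgen} is \alg{} with its three procedures written inline. A triple $(\x,\Scal,c)\in\Dcal$ records the representative, the samples and the size of a cluster. All coins are independent. To settle the degenerate cases, we break ties in favor of the oldest cluster, never sample a zero value, and let empty slots contribute zero.

\begin{algorithm}[ht]
\caption{\alg{}, restated from~\cite{subgen}}\label{alg:subgen}
\begin{algorithmic}[1]
\STATE \textbf{parameters:} $\delta>0$ and positive integers $s,t$
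\STATE $\mu\gets0$, \ $\Dcal\gets\emptyset$, \ $\Mcal\gets$ a list of $s$ empty slots
\FOR{each arriving token $(\q_n,\k_n,\v_n)$}
\IF{some representative in $\Dcal$ is at distance at most $\delta$ from $\k_n$}
\STATE take $(\x,\Scal,c)\in\Dcal$ with $\x$ nearest to $\k_n$, and set $c\gets c+1$
\STATE overwrite each slot of $\Scal$ by $\k_n$ with probability $1/c$
\ELSE
\STATE add $(\k_n,\Scal,1)$ to $\Dcal$, where $\Scal$ has $t$ slots, all holding $\k_n$
\ENDIF
\STATE $\mu\gets\mu+\norm{\v_n}_2^2$
\STATE if $\v_n\ne\bm0$, overwrite each slot of $\Mcal$ by $(\k_n,\v_n)$ with probability $\norm{\v_n}_2^2/\mu$
\STATE $\displaystyle \z\gets\frac{\mu}{s}\sum_{(\k,\v)\in\Mcal}\frac{e^{\langle\q_n,\k\rangle}\,\v}{\norm{\v}_2^2}$, \qquad
$\displaystyle \tau\gets\sum_{(\x,\Scal,c)\in\Dcal}\frac{c}{t}\sum_{\k\in\Scal}e^{\langle\q_n,\k\rangle}$
\STATE \textbf{output} $\z_n=\z/\tau$
\ENDFOR
\end{algorithmic}
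\end{algorithm}

By a \emph{cluster} we mean the set $\Ccal\subseteq[n]$ of indices assigned to one triple. The assignment never consults a coin, so the clusters form a deterministic partition of $[n]$.

\subsection{Reservoir Data Structure}

For a random vector or scalar $Y$, write $\Var Y=\E\norm{Y-\E Y}_2^2$. This quantity is at most $\E\norm{Y}_2^2$, adds over independent summands, and satisfies Chebyshev's inequality $\Pr[\norm{Y-\E Y}_2>\lambda]\le\Var Y/\lambda^2$.

\begin{lemma}[Mean and Variance of a Reservoir]\label{lem:reservoir}
Fix vectors $\y_1,\dots,\y_N$ and weights $w_1,\dots,w_N>0$, and let $W_i=w_1+\dots+w_i$. For $i=1,\dots,N$ in turn, overwrite each of $\ell$ slots by $i$ with probability $w_i/W_i$, using independent coins. If $I_1,\dots,I_\ell$ are the final contents, then $Y=\frac{W_N}{\ell}\sum_{j\in[\ell]}\y_{I_j}/w_{I_j}$ satisfies
\[
\E Y=\sum_{i\in[N]}\y_i,\qquad \Var Y\le\frac{W_N}{\ell}\sum_{i\in[N]}\frac{\norm{\y_i}_2^2}{w_i}.
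\]
\end{lemma}

\begin{proof}
A slot ends with $i$ exactly when it is overwritten at step $i$ and never again, so
\begin{equation}\label{eq:telescope}
\Pr[I_j=i]=\frac{w_i}{W_i}\cdot\frac{W_i}{W_{i+1}}\cdots\frac{W_{N-1}}{W_N}=\frac{w_i}{W_N}.
\end{equation}
Thus $Y$ is the average of $\ell$ independent vectors $W_N\y_{I_j}/w_{I_j}$, each with mean $\sum_i\y_i$ and expected squared norm $W_N\sum_i\norm{\y_i}_2^2/w_i$.
\end{proof}

\subsection{Streaming Attention: Main Theorem}

\begin{theorem}[Accuracy and Cost of \alg{}]\label{thm:main}
Let $\delta,r,\varepsilon>0$ and put $\gamma=\min\{\varepsilon,1\}$. Fix any stream of $n$ tokens in dimension $d$, and assume that
\begin{itemize}
\item $t\ge1800\,\gamma^{-2}e^{2\delta r}$,
\item $s\ge1800\,\varepsilon^{-2}d$,
\item $\norm{\q_n}_2\le r$.
\end{itemize}
Then the output $\z_n$ of Algorithm~\ref{alg:subgen} satisfies \eqref{eq:goal} with probability at least $0.99$. If the keys are $(m,\delta)$-clusterable, then the memory used and the time of step $n$ are both $O(d(mt+s))$.
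\end{theorem}

\begin{proof}
If $\V_n=\bm0$ the output is exact, so assume $B>0$. Divide both $\z$ and $\tau$ by $Z$. This leaves the output unchanged and replaces each $e^{\langle\q_n,\k_i\rangle}$ by $p_i$.

\paragraph{Matrix Product.}
Apply Lemma~\ref{lem:reservoir} to the tokens with $\v_i\neq\bm0$, taking $w_i=\norm{\v_i}_2^2$, $\y_i=p_i\v_i$ and $\ell=s$. The total weight is $\mu=\norm{\V_n}_F^2\le d\norm{\V_n}_{op}^2$, so
\[
\E\z=\a,\qquad \Var\z\le\frac{\mu}{s}\norm{\p}_2^2\le\frac{d}{s}B^2 .
\]

\paragraph{Softmax Normalizer.}
Two keys in a cluster $\Ccal$ are within $\delta$ of its representative, hence within $2\delta$ of each other. By Cauchy--Schwarz, $p_i\le e^{2\delta r}p_j$ for all $i,j\in\Ccal$. Summing over $j\in\Ccal$ gives
\begin{equation}\label{eq:flat}
|\Ccal|\,p_i\le e^{2\delta r}\qquad(i\in\Ccal).
\end{equation}
Apply Lemma~\ref{lem:reservoir} to each cluster, taking $w_i=1$, $\y_i=p_i$ and $\ell=t$. The resulting estimates are independent and add up to $\tau$, so
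\[
\E\tau=\sum_{i\in[n]}p_i=1,\qquad
\Var\tau\le\frac1t\sum_{\Ccal}\sum_{i\in\Ccal}|\Ccal|\,p_i^2\le\frac{e^{2\delta r}}{t}\sum_{i\in[n]}p_i=\frac{e^{2\delta r}}{t}.
\]

\paragraph{Output.}
By Chebyshev's inequality, each of the bounds $\norm{\z-\a}_2\le\varepsilon B/3$ and $|\tau-1|\le\gamma/3$ fails with probability at most $9/1800=0.005$. When both hold, $\tau\ge2/3$ and
\[
\norm{\frac{\z}{\tau}-\a}_2\le\frac{\norm{\z-\a}_2+|1-\tau|\norm{\a}_2}{\tau}\le\frac{\varepsilon B/3+\varepsilon B/3}{2/3}=\varepsilon B.
\]

\paragraph{Memory and Runtime.}
A key becomes a representative only if it is farther than $\delta$ from all earlier representatives. Each of the $m$ parts in Definition~\ref{def:cluster} therefore contains at most one representative, so $|\Dcal|\le m$. The algorithm stores $O(mt+s)$ vectors and scalars, and a step spends $O(d)$ time on each.
\end{proof}

For $\varepsilon\le1$, the smallest admissible $s$ and $t$ give memory and time $O(\varepsilon^{-2}d\,(me^{2\delta r}+d))$. The dependence on $n$ is sublinear when $m=n^{1-\Omega(1)}$ and $\delta r=o(\log n)$. The theorem as parametrized in~\cite{subgen} follows at once.

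\begin{corollary}[Theorem 1 of~\cite{subgen}]\label{cor:original}
Fix any $L\ge2$ and let $C=1800L$. If $n\ge2$, $\varepsilon^2\le L\log n$, $\norm{\q_n}_2\le r$, and $s,t$ satisfy \eqref{eq:original}, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Since $L\log n\ge\max\{1,\varepsilon^2\}$, we have $C\varepsilon^{-2}\log n\ge1800\,\gamma^{-2}$. Also $C\ge1800$.
\end{proof}

Already $L=2$ covers every $\varepsilon\le1$ for all $n\ge2$, and every fixed $\varepsilon$ for all large $n$. For $n=1$ the output is $\v_1$, which is exact.

\section{Range of the Error Parameter}\label{sec:range}

We now check that the condition on $\varepsilon$ in Corollary~\ref{cor:original} is needed for the statement to be true.

\begin{proposition}[Failure for Very Large $\varepsilon$]\label{prop:range}
For every $C\ge1$ there is an $L$ with the following property. For all sufficiently large $n$, there is an instance satisfying $\varepsilon^2\le L\log n$, $\norm{\q_n}_2\le r$ and \eqref{eq:original} on which \eqref{eq:goal} fails with probability at least $1/9$.
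\end{proposition}

\begin{proof}
Let $R=2+\sqrt{6C}$ and $L=2CR$, and choose
\[
r=1,\qquad \delta=\tfrac12\log R,\qquad d=\lceil R\log n\rceil,\qquad \varepsilon=\sqrt{Cd},\qquad s=t=1 .
\]
Take $n$ large enough that $n\ge\max\{d,6\}$. Then \eqref{eq:original} holds and $\varepsilon^2\le L\log n$. Let the values cycle through the standard basis $\e_1,\dots,\e_d$. Set $\q_n=\e_1$ and $\k_1=\bm0$, and split the other keys as evenly as possible between $\delta\e_1$ and $-\delta\e_1$. Each of these two keys occurs at least $n/3$ times.

At least $n/3$ entries of $\p$ equal its maximum, so $\norm{\p}_2^2\le\max_ip_i\le3/n$. Also $\norm{\V_n}_{op}^2=\lceil n/d\rceil\le2n/d$. Hence $\varepsilon B\le\sqrt{6C}=R-2$.

All keys join the cluster of $\k_1$. By \eqref{eq:telescope}, the output is $e^{\langle\q_n,\k_I-\k_J\rangle}\v_I$ for independent uniform $I,J\in[n]$. With probability at least $1/9$ we have $\k_I=\delta\e_1$ and $\k_J=-\delta\e_1$, and the output has norm $R$. Since $\norm{\a}_2\le1$, the error is then at least $R-1>\varepsilon B$.
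\end{proof}

Thus \eqref{eq:original}, with some fixed $C$, guarantees \eqref{eq:goal} with probability $0.99$ for all $n\ge2$ and all $\varepsilon\le f(n)$ if and only if $f(n)=O(\sqrt{\log n})$.

\section{Conclusion}

The accuracy of \alg{} follows from one reservoir lemma, which gives $\Var\z\le dB^2/s$ for the normalized numerator and $\Var\tau\le e^{2\delta r}/t$ for the normalized denominator. Neither bound requires $s$ or $t$ to grow with the length of the stream or the number of clusters. For $\varepsilon\le1$, it is therefore enough to keep $O(\varepsilon^{-2}e^{2\delta r})$ samples per cluster, a factor of $\log n$ fewer than the original analysis requires.

\end{document}
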